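\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}{Assumptions}

\newcommand{\eps}{\varepsilon}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\eu}{\overline{\mathsf{e}}}
\newcommand{\el}{\underline{\mathsf{e}}}
\newcommand{\kd}{\kappa^\dagger}
\newcommand{\vd}{v^\dagger}

\begin{document}

\title[Limit Shape in Bayesian Level Set Inversion]{Limit Shape and Length-Scale Drift in Hierarchical Bayesian Level Set Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical Bayesian level set inversion represents a piecewise constant field by thresholding a Whittle-Mat\'ern random function, whose inverse length scale $\tau$ is learned from the data. The field determines neither the function nor $\tau$. In computations the posterior on $\tau$ concentrates nonetheless, and this has been read as revealing a length scale intrinsic to the geometry. We find the small noise limit of the posterior when a field with smooth interfaces, of any topology, is observed directly in white noise. With three or more phases the posterior satisfies a large deviation principle. The rescaled level set function converges in $C^1$ to a deterministic shape, the solution of a convex obstacle problem. The parameter $\tau$ does concentrate, but at a value which tends to zero as an explicit small power of the noise level, with a prefactor given by the same variational problem. With two phases and threshold zero, $\tau$ instead has a half-normal scaling limit.
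\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

The level set approach to inverse problems, which goes back to Santosa \cite{San}, writes a piecewise constant unknown as a thresholded continuous function $u$. Iglesias, Lu and Stuart \cite{ILS} gave $u$ a Gaussian prior and proved that the posterior is well-posed. Dunlop, Iglesias and Stuart \cite{DIS} then included the inverse length scale $\tau$ of the prior in the inference. To keep the priors for different $\tau$ equivalent, they let the amplitude of $u$, and the thresholds with it, vary as a power of $\tau$.

Their experiments raise a basic question. In two of the three examples in \cite{DIS} the true field is constructed by hand, so that there is no true $u$ and no true $\tau$. The posterior on $\tau$ still occupies a narrow interval, which is interpreted there as an intrinsic length scale of the field. Yet the likelihood is the same for all pairs $(u,\tau)$ that produce the same field, and a given geometry can be produced with any $\tau$. Does the posterior really single out one of these pairs, and if so, which?

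Existing theory does not address this. Contraction rates are known for priors on star-shaped boundaries \cite{LG}, and for smoothed level set maps with a prior rescaled by the noise level \cite{AKRT}. They concern the physical field, and are obtained from estimates that hold up to constants in the exponent. Such estimates cannot separate level set functions that represent the same geometry. Nor can one maximize the posterior: minimizing sequences for the penalized misfit of the binary method collapse to $u=0$, and no MAP estimator exists \cite{ILS,DDEHS}. The closest result on hyperparameters is for the linear Gaussian sequence model, where Szab\'o, van der Vaart and van Zanten \cite{SVZ} showed that a learned prior amplitude drifts with the noise level when the regularities of the prior and the truth differ.

\subsection{Key Contributions of the Paper}

We answer the question for the first forward model of \cite{DIS}, the identity map, observed in white noise of size $\eps\to0$. The prior, of covariance $(\tau^2-\Delta)^{-\alpha}$, and the discontinuous level set map are those of \cite{DIS}, and neither depends on $\eps$. Let $\nu=\alpha-d/2$ and $p=(d-1)/(\nu+d-1)$. Let $\Gamma$ be the true interface and $[\kappa]$ the jump across it. For three or more phases we prove the following.

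\begin{itemize}
\item \emph{The posterior selects one level set function.} The normalized function $\tau^\nu u$ converges in $C^1$ to the unique minimizer of
\[
\|(-\Delta)^{\alpha/2}v\|_{L^2}^{p}\int_\Gamma\Big(\frac{[\kappa]^2}{|\nabla v|}\Big)^p\dee S
\]
among functions that lie between the correct thresholds in each phase.
\item \emph{The learned length scale is sharp, but it is not intrinsic.} The ratio $\tau/\tau_\eps$ tends to one, where $\tau_\eps$ is a geometric constant times a positive power of $\eps$. For the values $d=2$, $\alpha=5$ used in \cite{DIS}, this power is $\eps^{1/22}$.
\item \emph{Both statements follow from a large deviation principle.} It also gives the leading term of the log marginal likelihood.
\end{itemize}

For two phases and threshold zero there is again a limit shape, but $\tau$ keeps relative fluctuations of order one, whose law we identify. To our knowledge these are the first limit theorems for the latent function or the hyperparameter of a level set posterior.

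The mechanism is entropic. The displacement of the interface is roughly the fluctuation of $u$ on $\Gamma$ divided by $|\nabla u|$. A steep function therefore has more room to fluctuate while fitting the data, and this gain is balanced against its Cameron-Martin energy. The amplitude of $u$ diverges, which is the opposite of what the penalized misfit suggests, and $\tau$ must decrease for the thresholds to keep up. The picture resembles entropic repulsion of the free field \cite{BDZ}, with $1/|\nabla u|$ acting as a spatially varying version of the amplitude in \cite{SVZ}.

The main work is to compute the entropic gain exactly. It is the quenched free energy of a Gaussian surface with long-range correlations in a random potential. We view the likelihood as a Gaussian multiplicative chaos and use Kahane's inequality \cite{Kah} to linearize the level set map. We then show that the free energy exists and is local. Subadditivity and weighted formulae of this kind are known for small deviations of one-parameter processes \cite{LS,LifL}; to obtain them here we apply IMS localization \cite{CFKS} to the covariance. We also use the testing method of \cite{GGV} and the covering argument of \cite{KL}.

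\subsection{Structure of the Paper}

Section \ref{sec:P} sets up the posterior and section \ref{sec:L} states the limit theorems. Section \ref{sec:F} introduces the free energy of an interface and proves its basic properties. The theorems are proved in the Appendix. Standard facts on Gaussian measures may be found in \cite{Bog}; we use the Cameron-Martin formula, the inequalities of Anderson, Borell and Poincar\'e, and Schilder's theorem together with exponential tightness.

\section{Construction of the Posterior}\label{sec:P}

\subsection{Prior}

Throughout, $D=\R^d/\mathbb{Z}^d$ with $d\in\{2,3\}$, $\alpha>d/2+1$, and
\[
\nu=\alpha-\frac d2,\qquad m=d-1,\qquad p=\frac{m}{\nu+m}.
\]
Let $X$ be the space of mean-zero $C^1$ functions on $D$, with $\|u\|_X=\|u\|_\infty+\|\nabla u\|_\infty$. Write $|w|_s=\|(-\Delta)^{s/2}w\|_{L^2}$, and let $H$ be the space of mean-zero functions with $|w|_\alpha<\infty$. Closed balls of $H$ are compact in $X$.

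For $\tau\ge0$ let $\mu_0^\tau=N(0,(\tau^2-\Delta)^{-\alpha})$ on mean-zero functions. By \cite[Theorem 2.1]{DIS} these measures live on $X$ and are mutually equivalent. Given a probability density $\pi_0$ on $\R^+$, the prior is
\[
\mu_0(\dee u,\dee\tau)=\mu_0^\tau(\dee u)\,\pi_0(\tau)\,\dee\tau .
\]

\subsection{Likelihood}

Fix $n\ge2$, levels $-\infty=c_0<c_1<\dots<c_n=\infty$ and values $\kappa_1<\dots<\kappa_n$. The level set map of \cite{DIS} is
\[
F(u,\tau)=\sum_{i=1}^n\kappa_i\one\{\tau^{-\nu}c_{i-1}\le u<\tau^{-\nu}c_i\}.
\]
The data are $y=\kd+\eps W$, where $W$ is white noise on $L^2(D)$.

\begin{assumptions}\label{ass}
\begin{enumerate}[(i)]
\item $\kd=F(\vd,1)$ for some $\vd\in X\cap C^\infty$ that attains each of $c_1,\dots,c_{n-1}$ and has them as regular values.
\item $\tau^{2\nu}\log\pi_0(\tau)\to0$ as $\tau\downarrow0$.
\end{enumerate}
\end{assumptions}

These assumptions are in force from now on. The first says that the interfaces are smooth, disjoint, and separate consecutive phases. The second holds for truncated Gaussian, gamma and log-normal hyperpriors. Put
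\[
D_i=\{c_{i-1}<\vd<c_i\},\qquad\Gamma_i=\{\vd=c_i\},\qquad\Gamma=\textstyle\bigcup_{i=1}^{n-1}\Gamma_i .
\]
On $\Gamma_i$ let $[\kappa]=\kappa_{i+1}-\kappa_i$, and let $\nn$ be the unit normal pointing into $D_{i+1}$. None of these objects depends on the choice of $\vd$.

\subsection{Posterior}

Set $h(u,\tau)=\eps^{-1}(F(u,\tau)-\kd)$. Dividing the likelihood by its value at the truth, we may write the posterior as
\begin{equation}\label{eq:post}
\mu^y(B)=\frac{Z(B)}{Z(X\times\R^+)},\qquad Z(B)=\int_B\exp\Big(W(h)-\tfrac12\|h\|_{L^2}^2\Big)\dee\mu_0 .
\end{equation}
The relevant scales are
\begin{equation}\label{eq:scales}
A=\eps^{-2m/(2\nu+3m)},\qquad N=A^2,\qquad\lambda=\eps^{-2}/A .
\end{equation}
They satisfy $\lambda^p=N$ and $\eps^2N\to0$. For nonnegative random variables $Y=Y_\eps$ define the upper and lower exponents, as $\eps\to0$, by
\[
\eu(Y)=\inf\{b:\PP(Y\le e^{bN})\to1\},\qquad\el(Y)=\sup\{b:\PP(Y\ge e^{bN})\to1\}.
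\]
The upper exponent of a finite sum is the largest upper exponent of its terms. If $\E Y^s\le Ce^{-sKN}$ for some $s>0$, then $\eu(Y)\le-K$.

\section{Small Noise Limit of the Posterior}\label{sec:L}

\subsection{The Variational Problem}

Let $\ff=\ff(\alpha,d)\in(0,\infty)$ be the constant of Theorem \ref{t:free} below. Consider the convex cone
\[
\mathcal A=\{(w,a)\in H\times[0,\infty):\ w\le ac_i\text{ on }D_i,\ \ w\ge ac_i\text{ on }D_{i+1},\ \ 1\le i<n\}.
\]
On $\mathcal A$ define
\[
J(w,a)=\tfrac12|w|_\alpha^2+\ff\,I(w),\qquad I(w)=\int_\Gamma\Big(\frac{[\kappa]^2}{|\nabla w|}\Big)^p\dee S,
\]
and put $J=\infty$ elsewhere on $X\times[0,\infty]$.

\begin{proposition}\label{p:var}
Let $n\ge3$. Then $J$ has compact sublevel sets, $J(\cdot,0)\equiv\infty$, and $J$ has a unique minimizer $(w_*,a_*)$. The function $v_*=w_*/a_*$ is the unique minimizer of $|v|_\alpha^pI(v)$ subject to $(v,1)\in\mathcal A$, and
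\begin{equation}\label{eq:astar}
a_*^{2+p}=p\,\ff\,I(v_*)/|v_*|_\alpha^2 .
\end{equation}
If $n=2$ and $c_1=0$, then $J(w):=J(w,1)$ has compact sublevel sets in $X$ and a unique minimizer $w_*\ne0$.
\end{proposition}

\begin{proof}
On $\mathcal A$ we have $w=ac_i$ on $\Gamma_i$, and $|\nabla w|=\partial_\nn w$ on $\Gamma$. The latter is linear in $w$, so $I$ is convex on $\mathcal A$. It is lower semicontinuous on $X$ by Fatou's lemma. If $n\ge3$ then $a(c_2-c_1)=w|_{\Gamma_2}-w|_{\Gamma_1}$, so $a$ is a continuous function of $w$. Hence $J$ is strictly convex where finite and has compact sublevel sets. As $J(\vd,1)<\infty$, it has a unique minimizer.

If $(w,0)\in\mathcal A$ then $w=0$ on $D_2$, so $\nabla w=0$ on $\Gamma_1$ and $I(w)=\infty$. For $a>0$ we have $J(av,a)=\frac12a^2|v|_\alpha^2+\ff a^{-p}I(v)$. Minimizing in $a$ gives \eqref{eq:astar}, and the minimum is $(\frac12+\frac1p)(p\,\ff\,|v|_\alpha^pI(v))^{2/(2+p)}$. The binary case follows from the same convexity and compactness, and $I(0)=\infty$.
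\end{proof}

\subsection{Three or More Phases}

The following is our main result.

\begin{theorem}\label{t:main}
Let $n\ge3$. For $B\subset X\times[0,\infty]$ write $Z_B=Z(\{(u/A,\tau^{-\nu}/A)\in B\})$.
\begin{enumerate}[(i)]
\item If $B$ is closed then $\eu(Z_B)\le-\inf_BJ$, and if $B$ is open then $\el(Z_B)\ge-\inf_BJ$. In particular
\[
N^{-1}\log Z(X\times\R^+)\to-J(w_*,a_*)\quad\text{in probability},
\]
and the posterior law of $(u/A,\tau^{-\nu}/A)$ satisfies, in probability, a large deviation principle with speed $N$ and rate function $J-\min J$.
\item Define
\[
\tau_\eps=a_*^{-1/\nu}\,\eps^{\frac{2m}{\nu(2\nu+3m)}}.
\]
For every $\delta>0$ there is $c>0$ such that, with probability tending to one,
\[
\mu^y\Big(\|\tau^\nu u-v_*\|_X+\Big|\frac{\tau}{\tau_\eps}-1\Big|>\delta\Big)\le e^{-cN}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item The shape $v_*$ depends on neither $\ff$ nor $\pi_0$. By \eqref{eq:astar}, the same holds for the limiting ratio of the length scales learned from two geometries with the same prior and noise level. This ratio is the part of the learned length scale that is independent of the noise.
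\item For $d=2$ and $\alpha=5$, halving $\tau_\eps$ requires dividing $\eps$ by $2^{22}$. A drift this slow would be hard to tell from convergence in a computation. The theorem is asymptotic, and we make no claim about the numerical values of $\tau$ reported in \cite{DIS}.
\end{enumerate}
\end{remark}

\subsection{Two Phases}

The binary experiments of \cite{DIS} use the single threshold zero, so that $\tau$ drops out of the likelihood. Its behavior is then different.

\begin{theorem}\label{t:bin}
Let $n=2$ and $c_1=0$, and suppose that $\pi_0(\tau)$ has a finite positive limit as $\tau\downarrow0$. Then $\mu^y(\|u/A-w_*\|_X>\delta)\to0$ in probability for every $\delta>0$. Moreover the posterior law of $A\tau$ converges in total variation, in probability, to the law on $\R^+$ with density proportional to
\[
\exp\big(-\tfrac12\alpha|w_*|_{\alpha-1}^2\,t^2\big).
\]
\end{theorem}

For $d=2$ and $\alpha=5$ this makes $\tau$ of order $\eps^{2/11}$.

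\section{Free Energy of an Interface}\label{sec:F}

\subsection{Partition Functions}

Let $\rho$ be a probability measure on a space $\Omega$, let $h$ be a measurable map from $\Omega$ to a separable Hilbert space, and let $W$ be white noise on that space. The \emph{partition function} of $(\rho,h)$ is
\[
Z(B)=\int_B\exp\big(W(h)-\tfrac12\|h\|^2\big)\dee\rho .
\]
It satisfies $\E Z(B)=\rho(B)$, and \eqref{eq:post} is an example.

\begin{lemma}\label{l:kah}
\begin{enumerate}[(i)]
\item Let $Z_1,Z_2$ correspond to $(\rho,h_1)$ and $(\rho,h_2)$. Suppose $\langle h_1(\omega),h_1(\omega')\rangle\le\langle h_2(\omega),h_2(\omega')\rangle$ for all $\omega,\omega'\in B$. Then $\E\log Z_2(B)\le\E\log Z_1(B)$. For families indexed by $\eps$, also $\eu(Z_2(B))\le\eu(Z_1(B))$ and $\el(Z_2(B))\le\el(Z_1(B))$.
\item If $\|g\|=1$ and $\langle h,g\rangle\ge r>0$ on $B$, then $\E Z(B)^{1/2}\le e^{-r^2/8}$.
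\end{enumerate}
\end{lemma}

\begin{proof}
(i) Kahane's inequality \cite{Kah} states that, under this hypothesis and for finitely supported $\rho$, we have $\E G(Z_1(B))\le\E G(Z_2(B))$ for every convex Lipschitz $G$ on $[0,\infty)$. It extends to general $\rho$ on replacing $\rho$ by the empirical measure of an independent sample, since the partition functions then converge in $L^1$. For the first claim take $G(z)=-\log(t+z)$ and let $t\downarrow0$. For the others take $G(z)=\exp(-e^{-bN}z)$.

(ii) We have $\E[Z(B)e^{-rW(g)/2}]\le e^{-3r^2/8}$ and $\E e^{rW(g)/2}=e^{r^2/8}$. Apply the Cauchy-Schwarz inequality.
\end{proof}

\subsection{The Interface Model}

Let $\Sigma$ be a closed $m$-dimensional Riemannian manifold or a finite disjoint union of $m$-dimensional cubes, and write $\|\cdot\|_q$ for the norm of $L^q(\Sigma)$. For $\zeta\in L^1(\Sigma)$ define $\iota(\zeta)\in L^2(\Sigma\times\R)$ by
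\[
\iota(\zeta)(x,t)=\one\{0<t<\zeta(x)\}-\one\{\zeta(x)<t<0\}.
\]
The \emph{overlap} of two functions is
\begin{equation}\label{eq:overlap}
\langle\iota(\zeta),\iota(\zeta')\rangle=\int_{\{\zeta\zeta'>0\}}\min(|\zeta|,|\zeta'|).
\end{equation}
It equals $\|\zeta\|_1$ on the diagonal, and it is $1$-Lipschitz on $L^1$ in each argument.

By a \emph{field} we now mean a centered Gaussian vector $\xi$ in $L^2(\Sigma)$. Let $Z[\xi]$ be the total partition function of $(\mathrm{Law}(\xi),\iota)$, and set
\[
\Lambda(\xi)=\E\log Z[\xi],\qquad\Psi(\xi)=-\log\E e^{-\|\xi\|_1},\qquad\psi(\xi)=\limsup_{\lambda\to\infty}\lambda^{-p}\Psi(\lambda\xi).
\]
For these quantities a change of variables in $\Sigma$ amounts to multiplying the field by the Jacobian. The functional $\Psi$ is subadditive over independent sums, and it increases with the covariance by Anderson's inequality. Also $\psi(t\xi)=t^p\psi(\xi)$, and $\psi$ vanishes on finite-dimensional fields. Since $e^{-\Psi(\xi)}\le\PP(\|\xi\|_1\le R)+e^{-R}$,
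\begin{equation}\label{eq:ball}
\PP(\|\xi\|_1\le R)\ge e^{-R}\qquad\text{whenever }R\ge\Psi(\xi)+1 .
\end{equation}

We use one known small ball estimate. Suppose the Cameron-Martin space of $\xi$ is $H^{s+m/2}(\Sigma)$ with $s>0$, up to equivalence of norms. For $q=1,2$ its unit ball has metric entropy of order $r^{-m/(s+m/2)}$ at radius $r$ in $L^q$ \cite{ET}. By the equivalence between entropy and small ball exponents \cite{KL,LL},
\begin{equation}\label{eq:small}
-\log\PP(\|\xi\|_q\le r)\asymp r^{-m/s}\qquad(r\to0).
\end{equation}
The upper bound extends to all $r>0$, because $\|\xi\|_q$ has Gaussian tails. Using $\|\theta\xi\|_1\le\|\theta\|_2\|\xi\|_2$ and optimizing over $r$, we get for every bounded function $\theta$
\begin{equation}\label{eq:cost}
\Psi(\theta\xi)\le C_\xi\|\theta\|_2^{m/(s+m)} .
\end{equation}

\begin{lemma}\label{l:basic}
Let $\xi$ and $V$ be independent fields.
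\begin{enumerate}[(i)]
\item $\Lambda(\chi\xi)\ge\Lambda(\xi)$ for every function $0\le\chi\le1$.
\item $\Lambda(\xi+V)=\Lambda(\xi)+\Lambda(V)$ if $\xi$ and $V$ are supported in fixed disjoint sets.
\item $\Lambda(\xi+V)\ge\Lambda(\xi)-2\Psi(V)-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:overlap} and Lemma \ref{l:kah}(i). In (ii) the partition function factorizes. For (iii) restrict to $\|V\|_1\le R:=\Psi(V)+1$. There the overlap of $\xi+V$ exceeds that of $\xi$ by at most $2R$, so we may compare with $h_2=(\iota(\xi),\sqrt{2R})$. This gives $\Lambda(\xi+V)\ge\Lambda(\xi)-R+\log\PP(\|V\|_1\le R)$, and \eqref{eq:ball} applies.
\end{proof}

\begin{lemma}\label{l:conc}
Let $R\ge\Psi(\xi)+1$.
\begin{enumerate}[(i)]
\item There are at most $e^{10R}$ balls of radius $3R$ in $L^1$ whose union contains $\xi$ with probability at least $1-e^{-4R}$.
\item Let $Z'$ be the part of $Z[\xi]$ coming from $\|\xi\|_1\le400R$. For an absolute constant $C$,
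\[
\E|\log Z'-\Lambda(\xi)|+\E|\log Z[\xi]-\Lambda(\xi)|\le C\sqrt R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:ball} and Borell's inequality, with probability at least $1-e^{-4R}$ the field is within $L^1$ distance $R$ of the Cameron-Martin ball of radius $\sqrt{2R}+\sqrt{8R}=\sqrt{18R}$. Take a maximal subset of this ball with $L^1$ separation greater than $2R$. The $R$-balls around its points are disjoint. Each has probability at least $e^{-9R}e^{-R}$ by the Cameron-Martin formula, so there are at most $e^{10R}$ of them.

(ii) Split the covered part of $\{\|\xi\|_1>400R\}$ into at most $e^{10R}$ cells of diameter at most $6R$. Fix $\zeta$ in a cell. On that cell $\langle\iota(\xi),\iota(\zeta)\rangle\ge\|\zeta\|_1/2$, so Lemma \ref{l:kah}(ii) applies with $r=10\sqrt R$. Summing, and adding the uncovered part, we find that $Z''=Z[\xi]-Z'$ satisfies $\E(Z'')^{1/2}\le2e^{-2R}$.

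Jensen's inequality on $\{\|\xi\|_1\le R\}$ gives $\log Z'\ge-3R/2+W(g)$ for a fixed $g$ with $\|g\|^2\le R$. Hence $\E(1/Z')\le e^{2R}$. By $\log(1+x)\le3x^{1/3}$ and H\"older's inequality,
\[
0\le\E\log(Z[\xi]/Z')\le3\big(\E(Z'')^{1/2}\big)^{2/3}\big(\E(1/Z')\big)^{1/3}\le6 .
\]
Finally $\log Z'$ is $\sqrt{400R}$-Lipschitz under shifts of $W$ by elements of $L^2$, so its variance is at most $400R$.
\end{proof}

The next lemma shows that, to leading order, $\Lambda(\lambda\xi)$ depends only on the high frequencies of $\xi$. The covariance form of $\xi$ is $q(g)=\E\langle\xi,g\rangle^2$. We call a nonnegative form \emph{compact} if it is given by a compact operator on the completion of $L^2(\Sigma)$ under $q$.

\begin{lemma}\label{l:comp}
Let $\xi_1,\xi_2$ have covariance forms $q_1\asymp q_2$, with $\psi(\xi_1)<\infty$. Suppose $|q_1-q_2|\le\eta q_1+\mathfrak k$, where $0<\eta\le1/2$ and $\mathfrak k$ is compact. Then, for an absolute constant $C$,
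\[
\limsup_{\lambda\to\infty}\lambda^{-p}|\Lambda(\lambda\xi_1)-\Lambda(\lambda\xi_2)|\le C\eta^{p/2}\min\{\psi(\xi_1),\psi(\xi_2)\}.
\]
\end{lemma}

The hypotheses are preserved when both fields are multiplied by a function that is bounded above and below by positive constants.

\begin{proof}
The hypothesis also gives $|q_1-q_2|\le2\eta q_2+2\mathfrak k$. Let $(\xi,\tilde\xi)$ be the two fields in either order, with forms $q,\tilde q$, and let $T$ be the covariance operator of $\xi$. Bounded functions are dense for $q$, so by compactness there are $g_1,\dots,g_r\in L^\infty$ with
\[
|q-\tilde q|\le3\eta q+q_V,\qquad q_V(g):=\textstyle\sum_l\langle Tg_l,g\rangle^2 .
\]
In particular $\psi(\xi_1)$ and $\psi(\xi_2)$ agree up to an absolute factor. Here $q_V$ is the form of $V=\sum_l\gamma_lTg_l$, where the $\gamma_l$ are independent standard normals, independent of $\xi$. We have
\[
0\le q+q_V-(1+3\eta)^{-1}\tilde q\le6\eta q+2q_V .
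\]
Thus $\xi+V$ has the law of $(1+3\eta)^{-1/2}\tilde\xi+V'$, with $V'$ independent of $\tilde\xi$ and $\psi(V')\le(6\eta)^{p/2}\psi(\xi)$. By Lemma \ref{l:basic},
\[
\Lambda(\lambda(\xi+V))\ge\Lambda(\lambda\tilde\xi)-2(6\eta)^{p/2}\psi(\xi)\lambda^p-o(\lambda^p).
\]

It remains to remove $V$. By the Cameron-Martin formula, the density of the law of $\xi+V$ with respect to that of $\xi$ is, at $\zeta$, at most $\exp(\frac12\sum_l\langle\zeta,g_l\rangle^2)$. Apply Lemma \ref{l:conc}(ii) to $\lambda(\xi+V)$ with $R=O(\lambda^p)$. Since $p<1$, the density is at most $2$ on $\{\lambda\|\zeta\|_1\le400R\}$ for large $\lambda$. So $Z'\le2Z[\lambda\xi]$, and $\Lambda(\lambda(\xi+V))\le\Lambda(\lambda\xi)+O(\lambda^{p/2})$.
\end{proof}

\subsection{The Limiting Free Energy}

For a continuous function $\theta>0$ on $\Gamma$, let $Z_\theta$ be the partition function of $\mu_0^0$ and $h(u)=\iota(\lambda\theta u|_\Gamma)$, with $\lambda$ as in \eqref{eq:scales}.

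\begin{theorem}\label{t:free}
There is $\ff\in(0,\infty)$, depending only on $\alpha$ and $d$, such that for every such $\theta$ and every $\delta\in(0,\infty]$,
\[
N^{-1}\log Z_\theta(\|u\|_X\le\delta A)\to-\ff\int_\Gamma\theta^p\,\dee S\qquad\text{in probability}.
\]
\end{theorem}

The constant is the free energy per unit area of a flat interface, defined in \eqref{eq:f}.

\section{Conclusions}

The hierarchical level set posterior resolves the redundancy of its own parametrization. It selects one level set function, by a convex variational principle that is different from the penalized misfit. It also selects a length scale, but this scale reflects the noise level as well as the geometry.

Our proofs use direct observation of the field, which makes the covariance of the log-likelihood local and monotone in the displacement of the interface. They do not cover groundwater flow or electrical impedance tomography. We expect the same entropic mechanism there, with a different interface term, but this remains open. It would also be of interest to compute $\ff$, and to treat interfaces with corners.

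\appendix
\section{Proof of Theorems}

\subsection{The Free Energy}

\begin{proof}[Proof of Theorem \ref{t:free}]
Put $\beta=\nu+m/2=\alpha-1/2$ and $b_\alpha=(2\pi)^{-1}\int_\R(1+t^2)^{-\alpha}\dee t$. For $M>0$ let $Y_M$ be the stationary Gaussian field on $\R^m$ with covariance operator $T_M=b_\alpha(M^2-\Delta)^{-\beta}$. Then $Y_{kM}$ has the law of $k^{-\nu}Y_M(k\,\cdot)$ for every $k>0$. Integrating out one frequency variable shows that $T_1$ has the same radial kernel $G(|x-y|)$ as $(1-\Delta)^{-\alpha}$ on $\R^d$.

\smallskip\noindent\emph{Step 1: a flat interface.} We show that, on $\Sigma=Q=[0,1]^m$, the limit
\begin{equation}\label{eq:f}
\ff:=-\lim_{\lambda\to\infty}\lambda^{-p}\Lambda(\lambda Y_M)
\end{equation}
exists in $(0,\infty)$ and is independent of $M$. On $Q$ the covariance forms for different $M$ are equivalent, and their differences are compact by Rellich's theorem. So Lemma \ref{l:comp} gives
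\begin{equation}\label{eq:mass}
\Lambda(\lambda Y_M)=\Lambda(\lambda Y_1)+o(\lambda^p).
\end{equation}

Fix $\eta\in(0,1/2)$. Choose a smooth function $\chi\ge0$ supported inside $Q$, and a smooth periodic function $\chi_*$, such that
\[
\chi_*^2+\sum_{j\in\mathbb Z^m}\chi_j^2=1,\qquad\chi_j=\chi(\cdot-j),\qquad\|\chi_*\|_{L^2(Q)}^2\le\eta .
\]
The sine and cosine of a suitable cutoff will do. The operator $\tilde T_M=\chi_*T_M\chi_*+\sum_j\chi_jT_M\chi_j$ has kernel $T_M(x-y)b(x,y)$, where $b$ and all its derivatives are bounded and $b(x,x)=1$. So $M^{2\beta}\tilde T_M$ is a semiclassical pseudodifferential operator, with parameter $1/M$ and amplitude $b_\alpha b(x,y)(1+|\omega|^2)^{-\beta}$. By the symbol calculus and the Calder\'on-Vaillancourt theorem \cite[Chapter 2]{Mar}, $T_M^{-1/2}(\tilde T_M-T_M)T_M^{-1/2}$ has norm $O(1/M)$ on $L^2(\R^m)$. Fix $M\ge1$ such that
\[
(1-\eta)T_M\le\tilde T_M\le(1+\eta)T_M .
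\]

Rescale this by an integer $k\ge1$, and put $S_k=\sum_j\chi_j(k\,\cdot)T_{kM}\chi_j(k\,\cdot)$. Since $0\le T_1-T_{kM}\le\beta b_\alpha(kM)^2(1-\Delta)^{-\beta-1}$, we obtain
\[
0\le T_1-\frac{S_k}{1+\eta}\le\beta b_\alpha(kM)^2(1-\Delta)^{-\beta-1}+2\eta T_1+\chi_*(k\,\cdot)T_1\chi_*(k\,\cdot).
\]
Hence, on $Q$, the field $Y_1$ is in law a sum of $k^m$ independent fields $(1+\eta)^{-1/2}\chi_j(k\,\cdot)Y^{(j)}_{kM}$, with disjoint supports, and an independent remainder $V$. Let $\lambda_k=\lambda k^{\nu+m}$. Apply \eqref{eq:cost} with $s=\nu+1$ to the first term on the right, and with $s=\nu$ to the other two. With $p'=m/(\nu+m+1)<p$, and $C$ depending only on $\alpha$ and $d$,
\[
\Psi(\lambda_kV)\le Ck^m\big((\lambda M)^{p'}+\eta^{p/2}\lambda^p\big).
\]
Lemma \ref{l:basic} and scaling now give
\[
\Lambda(\lambda_kY_1)\ge k^m\big(\Lambda(\lambda Y_M)-C(\lambda M)^{p'}-C\eta^{p/2}\lambda^p\big)-2 .
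\]
We have $\lambda_k^p=k^m\lambda^p$ and $\lambda_{k+1}/\lambda_k\to1$, and $t\mapsto\Lambda(tY_1)$ is nonincreasing. Therefore
\[
\liminf_{t\to\infty}t^{-p}\Lambda(tY_1)\ge\lambda^{-p}\Lambda(\lambda Y_M)-C\lambda^{-p}(\lambda M)^{p'}-C\eta^{p/2}.
\]
Take the upper limit as $\lambda\to\infty$, use \eqref{eq:mass}, and let $\eta\to0$. This proves that the limit \eqref{eq:f} exists.

It is finite by \eqref{eq:cost} and Lemma \ref{l:basic}(iii) with $\xi=0$. By Lemma \ref{l:conc}(ii), Jensen's inequality and \eqref{eq:small},
\[
\Lambda(\lambda Y_1)\le\log\PP(\|Y_1\|_1\le C\lambda^{p-1})+O(\lambda^{p/2})\le-c\lambda^p
\]
for large $\lambda$, because $(1-p)m/\nu=p$. So $\ff>0$. By scaling, on any cube $Q'$ and for any constant $\theta>0$,
\begin{equation}\label{eq:cube}
\lambda^{-p}\Lambda(\lambda\theta Y_1|_{Q'})\to-\ff\,\theta^p|Q'| .
\end{equation}

\smallskip\noindent\emph{Step 2: a curved interface.} Let $\xi=u|_\Gamma$ with $u\sim\mu_0^0$. We show that
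\begin{equation}\label{eq:curved}
\lambda^{-p}\Lambda(\lambda\theta\xi)\to-\ff\int_\Gamma\theta^p\,\dee S .
\end{equation}
By the trace theorem the Cameron-Martin space of $\xi$ is $H^\beta(\Gamma)$, so its covariance form satisfies $q(g)\asymp\|g\|^2_{H^{-\beta}(\Gamma)}$. Replacing the covariance of $u$ by $(1-\Delta)^{-\alpha}$ changes $q$ by a compact term. The kernel of $(1-\Delta)^{-\alpha}$ on $D$ is smooth off the diagonal, and near the diagonal it equals $G(|x-y|)$ plus a smooth function.

For a small parametrization $\phi$ of $\Gamma$ we have $|\phi(x)-\phi(y)|=|B(x,y)(x-y)|$, with $B$ smooth and positive definite and $B(x,x)^2=D\phi(x)^{\mathsf T}D\phi(x)$. Then
\[
G(|\phi(x)-\phi(y)|)=\frac{b_\alpha}{(2\pi)^m}\int_{\R^m}e^{i(x-y)\cdot\omega}\,\frac{(1+|B^{-1}\omega|^2)^{-\beta}}{\det B}\,\dee\omega .
\]
So, up to a compact term, the covariance of $\xi\circ\phi$ is a pseudodifferential operator with principal symbol $b_\alpha|B^{-1}\omega|^{-2\beta}/\det B$, where now $B=B(x,x)$.

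Given a small $\eta>0$, choose finitely many parametrizations $\phi_j$, defined near closed cubes $Q_j$, with the following properties. The sets $\phi_j(Q_j)$ are disjoint and their union $\Gamma'$ omits area at most $\eta$. On each of them $|B-\mathrm{Id}|\le\eta$, and $\theta$ varies by a factor at most $1+\eta$. On the disjoint union of the cubes let $\xi_1$ consist of independent copies of $Y_1$, and let $\xi_2=(\xi\circ\phi_j)_j$. Their forms are equivalent. The covariance of $\xi_2$ between different cubes is compact, so G\aa rding's inequality \cite[Chapter 7]{Tay} gives $|q_1-q_2|\le C\eta q_1+\mathfrak k$ with $\mathfrak k$ compact.

Multiply both fields by $\vartheta=(\theta\circ\phi_j)\det B$. Then $\Lambda(\lambda\vartheta\xi_2)=\Lambda(\lambda\theta\one_{\Gamma'}\xi)$ and $\psi(\vartheta\xi_2)\le\psi(\theta\xi)<\infty$. We evaluate $\Lambda(\lambda\vartheta\xi_1)$ by Lemma \ref{l:basic}(i),(ii) and \eqref{eq:cube}. Lemma \ref{l:comp} then gives, with $C$ independent of $\eta$,
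\begin{equation}\label{eq:pieces}
\limsup_{\lambda\to\infty}\Big|\lambda^{-p}\Lambda(\lambda\theta\one_{\Gamma'}\xi)+\ff\int_\Gamma\theta^p\,\dee S\Big|\le C\eta^{p/2}.
\end{equation}

By Lemma \ref{l:basic}(i), $\Lambda(\lambda\theta\xi)\le\Lambda(\lambda\theta\one_{\Gamma'}\xi)$. For the converse take smooth functions on $\Gamma$ with $\chi^2+\chi_*^2=1$, $0\le\chi\le\one_{\Gamma'}$ and $\|\chi_*\|_2^2\le2\eta$. Let $\xi'$ be an independent copy of $\xi$. The field $\chi\xi+\chi_*\xi'$ has the form $q(\chi g)+q(\chi_*g)$. This is equivalent to $q(g)$, since $g=\chi(\chi g)+\chi_*(\chi_*g)$. It has the same principal symbol as $q$, so the difference is compact. Lemmas \ref{l:comp} and \ref{l:basic}, with \eqref{eq:cost}, give
\begin{align*}
\Lambda(\lambda\theta\xi)&=\Lambda(\lambda\theta(\chi\xi+\chi_*\xi'))+o(\lambda^p)\\
&\ge\Lambda(\lambda\theta\one_{\Gamma'}\xi)-C\eta^{p/2}\lambda^p-o(\lambda^p).
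\end{align*}
Together with \eqref{eq:pieces} this proves \eqref{eq:curved}.

\smallskip\noindent\emph{Step 3: the constraint on $u$.} Since $\theta$ is bounded below and $p<1$, Lemma \ref{l:conc}(ii) and \eqref{eq:curved} show that $N^{-1}\log Z_\theta(X)$ and $N^{-1}\log Z_\theta(\|\xi\|_1\le1)$ both converge in probability to $-\ff\int\theta^p$. It remains to prove the lower bound for $\delta<\infty$.

Let $g_1,g_2,\dots\in L^\infty(\Gamma)$ be dense in $L^2(\Gamma)$. Put $u_j=\E[u\,|\,\langle\xi,g_1\rangle,\dots,\langle\xi,g_j\rangle]$ and $u_\infty=\E[u\,|\,\xi]$. Then $\|u_j\|_X\le C_j\|\xi\|_1$, and $\E\|u_\infty-u_j\|_X^2\to0$ by martingale convergence. These vectors are Gaussian. So for any $K$ there is $j$ such that the event $B_j=\{\|u_\infty-u_j\|_X>\delta A/3\}$ has probability $O(e^{-KN})$, and hence $\eu(Z_\theta(B_j))\le-K$. Finally $u-u_\infty$ is independent of $\xi$, and for small $\eps$ its norm is at most $\delta A/3$ with probability at least $1/2$. Therefore, for small $\eps$,
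\[
Z_\theta(\|u\|_X\le\delta A)\ge\tfrac12\big(Z_\theta(\|\xi\|_1\le1)-Z_\theta(B_j)\big).
\]
Taking $K>\ff\int\theta^p$ completes the proof.
\end{proof}

\subsection{Local Estimates}

We first freeze the covariance at $\tau=0$, keeping the dependence of the thresholds on $\tau$. Let $Z^0$ be defined as in \eqref{eq:post}, with $\mu_0^0\otimes\pi_0$ in place of $\mu_0$. Put
\[
U_\delta=U_\delta(w,a)=\{(u,\tau):\|u/A-w\|_X<\delta,\ |\tau^{-\nu}/A-a|<\delta\}.
\]
For $a=\infty$ the second condition is read as $\tau^{-\nu}/A>1/\delta$.

\begin{proposition}\label{p:local}
Let $w\in X$. Suppose that $0<a<\infty$, or that $n\ge3$ and $a\in\{0,\infty\}$. Then
\[
\lim_{\delta\to0}\eu(Z^0(U_\delta))\le-J(w,a)\le\lim_{\delta\to0}\el(Z^0(U_\delta)).
\]
\end{proposition}

\begin{proof}
For small $t_0$ the map $(x,t)\mapsto x-t\nn(x)$ identifies $\Gamma\times(-t_0,t_0)$ with a tube around $\Gamma$. Its Jacobian tends uniformly to $1$ as $t_0\to0$. Over $\Gamma_i$, the side $t>0$ lies in $D_i$ and the side $t<0$ lies in $D_{i+1}$. Given $(u,\tau)$, define $\zeta=u-\tau^{-\nu}c_i$ on $\Gamma_i$. If $(w,a)\in\mathcal A$, then $|\zeta|\le C\delta A$ on $U_\delta$.

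Suppose that $|\nabla u|\le A\bar g(x)$ on the normal segment through $x$, and that $z=\zeta/(A\bar g)$ satisfies $|z|<t_0$. Then $u-\tau^{-\nu}c_i$ keeps the sign of $\zeta(x)$ for $|t|<|z(x)|$. As the $\kappa_i$ increase, it follows that on the tube
\begin{equation}\label{eq:tube}
(F(u,\tau)-\kd)\,\iota(z)\ge[\kappa]\,|\iota(z)| .
\end{equation}

\smallskip\noindent\emph{Step 1: upper bound outside $\mathcal A$.} If $w\notin H$, the limit is $-\infty$ by Schilder's theorem, since $\E Z^0(U_\delta)\le\mu_0^0(\|u/A-w\|_X<\delta)$.

Suppose that $a<\infty$ and one of the inequalities defining $\mathcal A$ fails. Then there is a fixed ball on which $F-\kd$ has a fixed sign and is bounded away from zero, for all $(u,\tau)\in U_\delta$ and small $\delta$. The same holds if $a=\infty$ and $n\ge3$. Indeed $c_{n-1}>0$ or $c_1<0$, so on $U_\delta$ the function $F$ omits $\kappa_n$ or $\kappa_1$ respectively. In either case Lemma \ref{l:kah}(ii) applies with $r=c/\eps$. As $\eps^2N\to0$, the exponent is $-\infty$.

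\smallskip\noindent\emph{Step 2: upper bound on $\mathcal A$ when $a>0$.} Let $g=|\nabla w|$ on $\Gamma$, and fix $\eta\in(0,1)$. Choose $t_0$, and then $\delta$, so small that the Jacobian is at least $1-\eta$ and \eqref{eq:tube} holds on $U_\delta$ with $\bar g=g+\eta$.

At $x\in D_i$, the inequality $F>\kd$ requires $w(x)\ge ac_i-C\delta$, while $F<\kd$ requires $w(x)\le ac_{i-1}+C\delta$. For small $\delta$ these are incompatible. Thus any two points of $U_\delta$ satisfy $(F-\kd)(F'-\kd)\ge0$ almost everywhere in $D$. With \eqref{eq:tube} this gives
\begin{equation}\label{eq:lin}
\langle h,h'\rangle\ge\langle\iota(\lambda\theta\zeta),\iota(\lambda\theta\zeta')\rangle,\qquad\theta=\frac{(1-\eta)[\kappa]^2}{g+\eta}.
\end{equation}
Let $\hat Z_\theta$ be the partition function of $\mu_0^0\otimes\pi_0$ and $\iota(\lambda\theta\zeta)$. By Lemma \ref{l:kah}(i), $\eu(Z^0(U_\delta))\le\eu(\hat Z_\theta(U_\delta))$.

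Smooth functions are dense among the elements of $H$ that vanish on $\Gamma$. To see this, mollify, subtract a smooth extension of the trace, and correct the mean away from $\Gamma$. So there is a smooth $\varphi\in H$, vanishing on $\Gamma$, such that $w'=a\vd+\varphi$ satisfies $|w-w'|_\alpha\le\eta$. For each $\tau$ substitute
\[
u=As+\tilde u,\qquad s=(\tau^{-\nu}/A)\vd+\varphi .
\]
Then $\zeta=\tilde u|_\Gamma$, which no longer involves $\tau$. By the Cameron-Martin formula $\mu_0^0(\dee u)$ becomes $e^{-N\mathcal E}\mu_0^0(\dee\tilde u)$, where on $U_\delta$
\begin{equation}\label{eq:CM}
\mathcal E=\langle(-\Delta)^\alpha s,u/A\rangle_{L^2}-\tfrac12|s|_\alpha^2=\tfrac12|w|_\alpha^2-\tfrac12|w-w'|_\alpha^2+O(\delta).
\end{equation}
The constant in $O(\delta)$ depends on $\varphi$ but not on $\eps$. Hence
\[
\hat Z_\theta(U_\delta)\le\exp\big(-N(\tfrac12|w|_\alpha^2-\tfrac12\eta^2-C\delta)\big)\,Z_\theta(X).
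\]
Apply Theorem \ref{t:free}, let $\delta\to0$, and then let $\eta\to0$. By monotone convergence $\int\theta^p\to I(w)$, whether or not $I(w)$ is finite.

\smallskip\noindent\emph{Step 3: upper bound on $\mathcal A$ when $a=0$ and $n\ge3$.} Now $F-\kd$ can take both signs at one point, so \eqref{eq:lin} is not available. However $\nabla w=0$ on $\Gamma_1$. Fix $\eta\in(0,1)$ and work on $\Sigma=\Gamma_1$. For small $t_0$ and $\delta$, the Jacobian lies in $[1/2,2]$ and \eqref{eq:tube} holds on $U_\delta$ with $\bar g=\eta$. The constants in this step do not depend on $\eta$. For any two points of $U_\delta$, \eqref{eq:tube} and the boundedness of $F$ give
\begin{equation}\label{eq:test}
\langle F-\kd,\iota(z')\rangle_{L^2(D)}\ge c\|z'\|_1-C\|z-z'\|_1 .
\end{equation}

Put $\xi=\eps^{-2}z=(\lambda/\eta)\zeta$ and $R=C_0(\lambda/\eta)^p$. By \eqref{eq:cost} we may choose $C_0$ so that Lemma \ref{l:conc}(i) applies to $(\lambda/\eta)u|_{\Gamma_1}$. On $U_\delta$, this field differs from $\xi$ by a constant that ranges over an interval of length polynomial in $N$. So, apart from a set of measure at most $e^{-4R}$, the set $U_\delta\cap\{\|\xi\|_1>MR\}$ splits into at most $e^{11R}$ cells on which $\xi$ has $L^1$ diameter at most $7R$. For large $M$, \eqref{eq:test} shows that Lemma \ref{l:kah}(ii) applies on each cell with $r=c\sqrt{MR}$. Fixing $M$ large enough, we get
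\[
\E Z^0(U_\delta\cap\{\|\xi\|_1>MR\})^{1/2}\le2e^{-2R}.
\]
On the other hand, Anderson's inequality and \eqref{eq:small} give, for every $\tau$,
\[
\mu_0^0(\|\xi\|_1\le MR)\le\mu_0^0\big(\|u\|_{L^1(\Gamma_1)}\le MC_0(\lambda/\eta)^{p-1}\big)\le e^{-c(\lambda/\eta)^p}.
\]
Thus $\eu(Z^0(U_\delta))\le-c\eta^{-p}$, and $\eta$ is arbitrary.

\smallskip\noindent\emph{Step 4: lower bound.} We may assume $J(w,a)<\infty$, so $0<a<\infty$. It is enough to treat a sequence of pairs that converges to $(w,a)$ and along which $J$ converges to $J(w,a)$. The pairs $(w+t\vd,a+t)$ with $t\downarrow0$ have this property. They have positive normal derivative on $\Gamma$, and satisfy the inequalities defining $\mathcal A$ strictly. These conditions persist, and $J$ is continuous, under small perturbations in $H$ that vanish on $\Gamma$. So we may assume these strict conditions, and also that $w=a\vd+\varphi$ with $\varphi$ smooth.

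Let $g=\partial_\nn w$ and $0<\eta<\min g$. Choose $t_0$, and then $\delta$, so small that the Jacobian is at most $1+\eta$ and the following hold on $U_\delta$:
\begin{itemize}
\item $F=\kd$ outside the tube;
\item $F\in\{\kappa_i,\kappa_{i+1}\}$ on the part of the tube over $\Gamma_i$;
\item $\nn(x)\cdot\nabla u\ge A(g(x)-\eta)$ on the normal segment through $x$.
\end{itemize}
Then $F-\kd=[\kappa]\iota(\tilde z)$, where $\tilde z$ has the sign of $\zeta$ and $|\tilde z|\le|\zeta|/(A(g-\eta))$. Hence \eqref{eq:lin} holds with the inequality reversed and $\theta=(1+\eta)[\kappa]^2/(g-\eta)$. By Lemma \ref{l:kah}(i), $\el(Z^0(U_\delta))\ge\el(\hat Z_\theta(U_\delta))$.

Make the substitution of Step 2, with $w'=w$, and put $\delta'=\delta/(2+2\|\vd\|_X)$. By \eqref{eq:CM},
\[
\hat Z_\theta(U_\delta)\ge\pi_0\big(|\tau^{-\nu}/A-a|<\delta'\big)\,e^{-N(|w|_\alpha^2/2+C\delta)}\,Z_\theta(\|u\|_X\le\delta A/2).
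\]
On the interval in the first factor $\tau^{-2\nu}\asymp N$, so that factor is $e^{-o(N)}$ by Assumptions \ref{ass}(ii). Apply Theorem \ref{t:free}, then let $\delta\to0$ and $\eta\to0$.
\end{proof}

\subsection{The Hierarchical Posterior}

Let $\ell_j\asymp j^{2/d}$ be the positive eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\varphi_j$. Put $\gamma_j=\ell_j^{\alpha/2}\langle u,\varphi_j\rangle$ and $r_j=(1+\tau^2/\ell_j)^\alpha$. Under $\mu_0^0$ the $\gamma_j$ are independent standard normals, and $L=\dee\mu_0^\tau/\dee\mu_0^0$ is given by
\begin{equation}\label{eq:L}
\log L(u,\tau)=\tfrac12\sum_j\big(\log r_j-(r_j-1)\gamma_j^2\big).
\end{equation}
By Fatou's lemma, $\int L^q\dee\mu_0^0\le\prod_jr_j^{q/2}(1+q(r_j-1))^{-1/2}$ whenever every $1+q(r_j-1)$ is positive. Since $d\le3$, we have $\sum_j\ell_j^{-2}<\infty$, and so
\begin{equation}\label{eq:mom}
\limsup_{\tau\to0}\int L^q\dee\mu_0^0\le1\quad(q\in\R),\qquad\int L^2\dee\mu_0^0\le e^{C(1+\tau^d)}.
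\end{equation}
For the second bound, the logarithm of the $j$th factor is at most $\min\{(r_j-1)^2,\log r_j\}$, and we split the sum at $\ell_j=\tau^2$.

\begin{lemma}\label{l:transfer}
For every $K$ there is $K'$ such that, for any sets $B=B_\eps$, the bound $\eu(Z^0(B))\le-K'$ implies $\eu(Z(B))\le-K$.
\end{lemma}

\begin{proof}
For $\tau\ge1$ and $u\sim\mu_0^\tau$, the function $v=\tau^\nu u$ has pointwise variance bounded below, and its covariance operator has norm at most $\tau^{-d}$. The functional $\mathcal G(v)=\int_{D_1}\min\{(v-c_1)_+,1\}$ is $1$-Lipschitz on $L^2$. Its mean is at least $2b$, for some $b>0$ independent of $\tau$. By Gaussian concentration $\mu_0^\tau(\mathcal G\le b)\le e^{-b^2\tau^d/2}$. On $\{\mathcal G>b\}$ we have $\int_{D_1}(F-\kd)\ge(\kappa_2-\kappa_1)b$, so $\eu(Z(\mathcal G>b))=-\infty$ by Lemma \ref{l:kah}(ii). Hence $\eu(Z(\tau^d>MN))\le-K$ for a suitable $M$.

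For $\tau^d\le MN$, \eqref{eq:mom} gives $\mu_0^\tau(L>e^{tN})\le e^{-tN+C(1+MN)}$. For a suitable $t$ this is at most $e^{-KN}$. Finally $Z(B\cap\{L\le e^{tN}\})\le e^{tN}Z^0(B)$, so $K'=K+t$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We claim that Proposition \ref{p:local} holds with $Z$ in place of $Z^0$. If $J(w,a)=\infty$ this follows from Lemma \ref{l:transfer}. Otherwise $0<a<\infty$, and for $\delta<a$ we have $\tau\to0$ uniformly on $U_\delta$. For any $\eta>0$,
\begin{align*}
Z(U_\delta)&\le e^{\eta N}Z^0(U_\delta)+Z(U_\delta\cap\{L>e^{\eta N}\}),\\
Z^0(U_\delta)&\le e^{\eta N}Z(U_\delta)+Z^0(U_\delta\cap\{L<e^{-\eta N}\}).
\end{align*}
By \eqref{eq:mom}, the last term in each line has expectation $O(e^{-KN})$ for every $K$. So $Z(U_\delta)$ and $Z^0(U_\delta)$ have the same exponents, which proves the claim. The lower bound for open sets follows.

For every $K'$ there is a compact set $\mathcal K\subset X$ with $\mu_0^0(u/A\notin\mathcal K)\le e^{-K'N}$ for small $\eps$. By Lemma \ref{l:transfer}, $\eu(Z(u/A\notin\mathcal K))$ can thus be made arbitrarily negative. For closed $B$, cover the compact set $B\cap(\mathcal K\times[0,\infty])$ by finitely many neighborhoods given by the local upper bound. This proves (i).

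By Proposition \ref{p:var}, the infimum of $J$ outside any open neighborhood of $(w_*,a_*)$ exceeds $\min J$. So the complement of that neighborhood has posterior mass at most $e^{-cN}$, with probability tending to one. For $(w,a)=(u/A,\tau^{-\nu}/A)$ we have $\tau^\nu u=w/a$ and $\tau/\tau_\eps=(a_*/a)^{1/\nu}$. Both are continuous at $(w_*,a_*)$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bin}]
Here $F$ does not depend on $\tau$, so
\[
Z^0(U_\delta(w,1))=e^{-o(N)}Z^0(\|u/A-w\|_X<\delta).
\]
By Proposition \ref{p:local} and the covering argument just given, $u/A$ satisfies the large deviation bounds under $Z^0$, with rate $J(w)$.

Define
\[
\mathcal Q=\sum_j\ell_j^{-1}(\gamma_j^2-1),\qquad\mathcal S=\sum_j\ell_j^{-2}\gamma_j^2 .
\]
Both series converge almost surely, and $\mathcal S$ has a finite exponential moment under $\mu_0^0$. We have $\log r_j\le\alpha\tau^2/\ell_j\le r_j-1$, and for $\tau\le1$ both differences are $O(\tau^4\ell_j^{-2})$. So \eqref{eq:L} gives
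\begin{equation}\label{eq:LQ}
-\tfrac12\alpha\tau^2\mathcal Q-C\tau^4(1+\mathcal S)\le\log L\le-\tfrac12\alpha\tau^2\mathcal Q .
\end{equation}
The lower bound holds for $\tau\le1$, and the upper bound for all $\tau$.

For $w\in H$ and $\eta,K>0$, there is $\delta>0$ such that for small $\eps$
\begin{equation}\label{eq:Q}
\mu_0^0\Big(\|u/A-w\|_X<\delta,\ \big|\mathcal Q/N-|w|_{\alpha-1}^2\big|>\eta\Big)\le e^{-KN}.
\end{equation}
Indeed, the tail $\sum_{j>l}$ of $\mathcal Q$ has two-sided exponential moments of any prescribed order once $l$ is large. The first $l$ terms sum to $|P_lu|_{\alpha-1}^2$ minus a constant, where $P_l$ is the projection on the first $l$ modes. This expression is continuous on $X$, and $|P_lw|_{\alpha-1}\to|w|_{\alpha-1}$. So we choose $l$ first, and then $\delta$.

Fix $K$. Every $w\in X$ has a neighborhood on which the contribution of $\{\mathcal Q<0\}$ to $Z^0$ has upper exponent at most $-K$. If $J(w)=\infty$, this is the local upper bound. Otherwise $w\in H\setminus\{0\}$ and \eqref{eq:Q} applies. By exponential tightness $\eu(Z^0(\mathcal Q<0))=-\infty$, and then $\eu(Z(\mathcal Q<0))=-\infty$ by Lemma \ref{l:transfer}.

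Let $\sigma=\alpha|w_*|_{\alpha-1}^2$, and fix $\delta>0$ and $0<\eta<\sigma$. Put
\[
B=\{\|u/A-w_*\|_X<\delta,\ |\alpha\mathcal Q/N-\sigma|\le\eta,\ \mathcal S\le MN\}.
\]
For large $M$, the large deviation bounds and \eqref{eq:Q} at $w_*$ give
\[
\eu(Z^0(B^c))<-J(w_*)\le\el(Z^0(B)).
\]
By \eqref{eq:LQ}, $L\le1$ where $\mathcal Q\ge0$. Hence $Z(B^c)\le Z^0(B^c)+Z(\mathcal Q<0)$, and this is exponentially small relative to $Z^0(B)$.

The measure $Z(B\cap\{A\tau\in\dee t\})$ has density $A^{-1}\pi_0(t/A)Z^0(B)\,k(t)$, where $k(t)$ is an average of $L(u,t/A)$ over $u\in B$. By \eqref{eq:LQ},
\[
e^{-(\sigma+\eta)t^2/2-Ct^4/N}\,\one\{t\le A\}\le k(t)\le e^{-(\sigma-\eta)t^2/2}.
\]
So $Z(B)\ge cZ^0(B)/A$, and $\mu^y(B^c)\to0$ in probability. This proves the first assertion.

For the second, choose $\tau_0$ so that $\pi_0$ is bounded on $(0,\tau_0)$. The range $\tau\ge\tau_0$ contributes at most $e^{-cN}Z^0(B)$ to $Z(B)$. On the remaining range we apply dominated convergence to the two bounds on $k$. The posterior law of $A\tau$ is therefore within $o(1)+O(\eta)$ of the stated law in total variation, with probability tending to one. Let $\eta\to0$.
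\end{proof}

\end{document}
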